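# Reasoning With Horn Defaults and Approximate Independence Can Be Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl showed that Horn default rules, read as extreme conditional probabilities, can be processed in polynomial time. They noted that their system lacks the independence assumptions needed to pool evidence, and left open whether such assumptions can be encoded by additional rules. We show that consistency and entailment remain polynomial when ungraded Horn rules are combined with any explicit list of conditional independencies between conjunctions of atoms, provided independence is required only in the limit. The procedure is sound and complete for this semantics and places no restriction on topology. It also accepts order-of-magnitude likelihood ratios, computes the exact degree of disbelief that pooled evidence warrants, and compiles the listed constraints into rules of system-$Z^+$. Reasoning becomes NP-hard or coNP-hard if we admit any non-Horn background relation, exact independence, or graded queries over graded positive rules. Under the full causal Markov condition of stratified rankings, consistency is NEXP-complete even for Horn rules.

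## 1 Introduction: Defaults, Independence and the Pooling of Evidence

If one neighbor tells me that the bridge is closed, I am inclined to believe it. If three neighbors who have not spoken to each other tell me so, I take another road. No numerical probabilities are involved. I rely on some expectations about what is normal, and on a judgment that the three reports are independent.

The expectations have a well-developed calculus. A rule "if $\varphi$ then normally $\psi$" says that $P(\psi|\varphi)$ is arbitrarily close to one [1], and the exponent of a small parameter $\varepsilon$ in a probability serves as a degree of disbelief, or *rank* [17]. Goldszmidt and Pearl [9] proved that their version of this calculus, system-$Z^+$, needs only polynomially many satisfiability tests. It is therefore tractable for Horn rules, however the rules are interconnected.

Independence has been harder to accommodate. System-$Z^+$ combines two arguments by taking the stronger one. Its authors observed that accumulation calls for conditional independence, and raised the problem of finding "dummy rules" that enforce it without violating the original rules [9, Sections 4 and 4.3]. They pointed to two ways of supplying independence. Maximum entropy [8] is intractable even for Horn rules [7]. Stratified rankings [10] impose a causal Markov condition, and to our knowledge their complexity has not been determined. In numerical probability logic, independence makes satisfiability as hard as the existential theory of the reals [11].

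We adopt three principles:

1. An *event* is a conjunction of atoms, and the strict background knowledge is Horn.
2. Independence is read in the same approximate way as a rule. The ratio of $P(A\wedge B|C)$ to $P(A|C)P(B|C)$ must tend to one, but need not equal one.
3. A conclusion follows if it holds in every sequence of distributions that satisfies the premises.

Our first contribution is a polynomial-time decision procedure for this logic (Section 3). It handles limiting comparisons between arbitrary products of event probabilities, of which rules, independencies and likelihood ratios are special cases. The reason for tractability is a form of convexity. If two worlds are drawn independently and only the atoms true in both are kept, Horn constraints are preserved and the probabilities of events multiply. Logarithms of solutions can therefore be added, which brings linear programming into play.

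Our second contribution is to construct dummy rules that enforce the listed independencies (Section 4.1). Our third is to locate the limits of tractability. Unless P = NP, the Horn languages are exactly the tractable finite Boolean background languages, and approximate independence cannot be replaced by exact independence (Section 4.2). Stratified rankings are intractable unconditionally (Section 4.3).

## 2 Preliminary Definitions: Monomial Statements and Profiles

Fix a finite set of atoms. We identify a *world* with the set of atoms it makes true, and an event with the set of its conjuncts. Thus $\omega$ satisfies $S$ iff $S\subseteq\omega$. We write $AB$ for $A\wedge B$ and $\top$ for the empty event.

The *background* $T$ is a set of Horn clauses $A\supset x$ and $A\supset\bot$, and $\Omega$ is the set of worlds satisfying $T$. Every event mentioned in a premise or query is assumed to be satisfiable in $\Omega$. This can be checked in linear time [6].

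A *monomial* over the events $S_0=\top,S_1,\dots,S_m$ is an expression

$$M=\varepsilon^{a_*}\prod_{j=1}^m P(S_j)^{a_j}. \tag{1}$$

Its *exponent vector* $a=(a_*,a_1,\dots,a_m)$ consists of integers, written in binary. We evaluate $M$ along a sequence $(P_n,\varepsilon_n)$ and allow four kinds of *statements*. The third column below is used in Definition 2.3.

| Statement | Meaning | Condition on $(g,h)$ | Opposite |
|---|---|---|---|
| $M\lesssim1$ | $\limsup M\le1$ | $(a\cdot g,\,a\cdot h)\ge(0,0)$ | $1/M\prec1$ |
| $M\prec1$ | $\limsup M<1$ | $(a\cdot g,\,a\cdot h)>(0,0)$ | $1/M\lesssim1$ |
| $M=O(1)$ | $\limsup M<\infty$ | $a\cdot g\ge0$ | $1/M=o(1)$ |
| $M=o(1)$ | $\lim M=0$ | $a\cdot g>0$ | $1/M=O(1)$ |

Statements of the first two kinds are called *sharp*.

**Definition 2.1 (Consistency and entailment)** A *Horn base* $K$ is a Horn background together with a finite list of statements. A *model* of $K$ is a sequence $(P_n,\varepsilon_n)$ satisfying the statements, where $0<\varepsilon_n\to0$ and each $P_n$ is a distribution on $\Omega$ that is positive on every event mentioned. $K$ is **consistent** if it has a model. $K$ **entails** a statement if the statement holds in every model of $K$ that is also positive on its events.

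This language contains the following forms of knowledge.

- A *plain Horn rule* is either positive, $A\to x$, or negative, $A\to\neg B$. These are the statements $P(A)/P(Ax)\lesssim1$ and $P(AB)/P(A)=o(1)$.
- An *independence* $I(A;B|C)$ is the pair of statements $M\lesssim1$ and $1/M\lesssim1$, where
$$M=\frac{P(ABC)\,P(C)}{P(AC)\,P(BC)}. \tag{2}$$
We omit $C$ when it is $\top$.
- A *likelihood report* is a statement $P(A|B)/P(A|C)=O(\varepsilon^L)$, with $L$ an integer.

A *graded* rule $\varphi\xrightarrow{\delta}\psi$, with $\delta$ a nonnegative integer, says that $P(\neg\psi|\varphi)=O(\varepsilon^{\delta+1})$. A graded negative rule is a statement of our language. A graded positive rule is not, and will be treated separately.

We also need some notions from [9].

**Definition 2.2 (Rankings)** A *ranking* $\kappa$ maps $\Omega$ to the nonnegative integers and attains $0$. The rank of a formula is the least rank of its models, or $\infty$ if it has none. A ranking is **admissible** for a set $\Delta$ of graded rules if each rule satisfies

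$$\kappa(\varphi\wedge\neg\psi)\ge\kappa(\varphi)+\delta+1. \tag{3}$$

If admissible rankings exist, there is a pointwise least one [9]. This is the ranking $\kappa^+_\Delta$ of system-$Z^+$.

Our procedure searches for a finite description of a model. In it, $P(S_j)$ behaves like $t^{g_j}\theta^{h_j}$, where $t\to0$ and $\theta$ is a small constant. The set $W_j$ lists the atoms believed given $S_j$.

**Definition 2.3 (Profiles)** A *profile* consists of worlds $W_0,\dots,W_m\in\Omega$ with $S_j\subseteq W_j$, and integer vectors $g,h$ indexed by $\{*,1,\dots,m\}$ with $g_*>0$. We put $g_0=h_0=0$ and compare pairs lexicographically. Whenever $S_k\subseteq W_j$, we require:

- (C1) $(g_j,h_j)\ge(g_k,h_k)$;
- (C2) if $g_j=g_k$, then $W_k\subseteq W_j$;
- (C3) if $(g_j,h_j)=(g_k,h_k)$, then $W_j\subseteq W_k$.

The profile **satisfies** $K$ if every statement of $K$ meets its condition in the table.

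## 3 Plausible Conclusions: Computing a Profile

Given vectors $a_1,\dots,a_p$, consider the cone $\{g: a_i\cdot g\ge0\text{ for all }i\}$. A point $g$ of the cone is *generic* if $a_i\cdot g=0$ holds only for those $a_i$ that vanish on the whole cone.

The procedure alternates between two kinds of inference. Linear programming finds which ratios of probabilities are forced to stay bounded, or to tend to one. Beliefs are then passed between the events concerned, and the new beliefs yield new inequalities.

**Procedure Profile**

**Input:** A Horn base $K$ with events $S_0=\top,S_1,\dots,S_m$. **Output:** A profile satisfying $K$, or "inconsistent."

1. For each $j$, let $W_j$ be the closure of $S_j$ under the clauses $A\supset x$ of $T$.

2. Repeat the following until a pass changes no $W_j$.

   (a) Let $\Lambda$ consist of the statements of $K$, the statement $\varepsilon=o(1)$, and $P(S_j)/P(S_k)\lesssim1$ for all $j,k$ with $S_k\subseteq W_j$.

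   (b) Find an integer generic point $g$ of the cone $G$ defined by all exponent vectors of $\Lambda$. Then find an integer generic point $h$ of the cone $H$ defined by the exponent vectors $a$ of those sharp statements of $\Lambda$ for which $a\cdot g=0$.

   (c) If $\Lambda$ contains a statement $M=o(1)$ with $a\cdot g=0$, or a statement $M\prec1$ with $a\cdot g=a\cdot h=0$, return "inconsistent."

   (d) Simultaneously for all $j,k$ with $S_k\subseteq W_j$: if $g_j=g_k$, add the atoms of $W_k$ to $W_j$; if also $h_j=h_k$, add the atoms of $W_j$ to $W_k$.

   (e) Close every $W_j$ under the clauses $A\supset x$ of $T$. If some $W_j$ violates a clause $A\supset\bot$, return "inconsistent."

3. Return $(W,g,h)$.

**End Procedure**

Theorem 3.1 states that the procedure is correct. It rests on Lemmas 3.2–3.4, and Theorem 3.5 gives the resulting complexity bounds.

**Theorem 3.1** *A Horn base is consistent iff some profile satisfies it. Procedure Profile returns such a profile if the base is consistent, and "inconsistent" otherwise.*

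**Lemma 3.2** *An integer generic point of the cone defined by integer vectors $a_1,\dots,a_p$ can be found in polynomial time. If $b\cdot g\ge0$ throughout the cone, then $b$ is a nonnegative combination of the $a_i$.*

*Proof.* Maximize $\sum_i z_i$ subject to $a_i\cdot g\ge z_i$ and $0\le z_i\le1$. The cone is closed under addition and positive scaling. Hence an optimum has $z_i=1$ for every $a_i$ that is positive somewhere on the cone. Clearing denominators gives an integer generic point of polynomial length. The second assertion is Farkas' lemma [16]. ∎

**Lemma 3.3** *In every model of $K$, and at every stage of the procedure,*

$$P_n(x|S_j)\to1\qquad\text{for all } j \text{ and all } x\in W_j. \tag{4}$$

*If the procedure returns "inconsistent," then $K$ has no model.*

*Proof.* Fix a model. Every clause of $T$ has probability one. So closing a set under $T$ preserves Eq. 4, and a set satisfying Eq. 4 cannot violate a clause $A\supset\bot$. This takes care of Steps 1 and 2(e).

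Suppose Eq. 4 holds at the start of a pass. If $S_k\subseteq W_j$, then $P_n(S_k|S_j)\to1$, and so $P(S_j)/P(S_k)\lesssim1$. The model therefore satisfies all of $\Lambda$. In particular, every monomial of $\Lambda$ is bounded.

Consider a statement of $\Lambda$ with monomial $M$ and exponent vector $a$. We have two facts.

(i) *If $a\cdot g=0$, then $1/M=O(1)$.* Indeed, $a$ vanishes on $G$, so $-a$ is a nonnegative combination of the vectors defining $G$. Hence $1/M$ is a product of nonnegative powers of bounded monomials.

(ii) *If the statement is sharp and $a\cdot g=a\cdot h=0$, then $1/M\lesssim1$.* The same argument, applied to $H$, writes $1/M$ as a product of nonnegative powers of monomials whose upper limits are at most one.

By (i) and (ii), Step 2(c) cannot reject. For Step 2(d), suppose $S_k\subseteq W_j$ and $g_j=g_k$. By (i), $P_n(S_k)=O(P_n(S_j))$. So for $x\in W_k$,

$$P_n(S_j\wedge\neg x)\le P_n(S_j\wedge\neg S_k)+P_n(S_k\wedge\neg x)=o(P_n(S_j)).$$

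If also $h_j=h_k$, then $P_n(S_j)/P_n(S_k)\to1$ by (ii). So for $x\in W_j$,

$$P_n(S_kx)\ge P_n(S_jS_kx)=(1-o(1))P_n(S_j)=(1-o(1))P_n(S_k).$$

Both additions therefore preserve Eq. 4. ∎

For the converse, associate with each profile the function

$$\kappa(\omega)=\max_{j:\;S_j\subseteq\omega}\bigl(g_j+[W_j\not\subseteq\omega]\bigr), \tag{5}$$

where the bracket is $1$ if its condition holds and $0$ otherwise.

**Lemma 3.4** *For every profile, $\kappa$ is a ranking with $\kappa(S_j)=g_j$. There are a constant $0<\theta<1$ and distributions $P_t$ on $\Omega$ such that, as $t\to0$,*

$$P_t(\omega)=\Theta(t^{\kappa(\omega)}),\qquad P_t(S_j)=(1+o(1))\,t^{g_j}\theta^{h_j}. \tag{6}$$

*If the profile satisfies $K$, then taking $t=1/n$ and $\varepsilon=t^{g_*}\theta^{h_*}$ gives a model of $K$.*

*Proof.* The term $j=0$ shows that $\kappa\ge0$. Every world satisfying $S_j$ has rank at least $g_j$. If $S_k\subseteq W_j$, then by (C1) and (C2) either $g_k+1\le g_j$, or $g_k=g_j$ and $W_k\subseteq W_j$. Hence $\kappa(W_j)=\kappa(S_j)=g_j$, and in particular $\kappa(W_0)=0$.

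By Eq. 5, the lowest-ranked worlds satisfying $S_j$ form the set

$$\Omega_j=\{\omega\in\Omega:\ W_j\subseteq\omega,\ \kappa(\omega)=g_j\}.$$

Put $\theta=1/(3m+3)$. We construct positive weights $c(\omega)$ such that

$$\sum_{\omega\in\Omega_j}c(\omega)=\theta^{h_j}\qquad(0\le j\le m). \tag{7}$$

Call the worlds $W_j$ *anchors*. If $W_j=W_k$, then $(g_j,h_j)=(g_k,h_k)$ by (C1), so there is just one equation for each distinct anchor. If an anchor $W_k\ne W_j$ belongs to $\Omega_j$, then $S_j\subseteq W_j\subsetneq W_k$ and $g_k=g_j$. Conditions (C1) and (C3) then give $h_k\ge h_j+1$.

Give every non-anchor the weight $\min_j\theta^{h_j}/(3|\Omega|)$. Visit the anchors in order of decreasing cardinality, and choose $c(W_j)$ so that its equation holds. All other weights in that equation have already been chosen. By induction, the earlier anchors satisfy $0<c(W_k)\le\theta^{h_k}$. Therefore

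$$\theta^{h_j}\ \ge\ c(W_j)\ \ge\ \theta^{h_j}\left(1-m\theta-\tfrac13\right)>0,$$

which completes the induction.

Let $P_t(\omega)$ be proportional to $c(\omega)t^{\kappa(\omega)}$. By Eq. 7 with $j=0$, the normalizing constant tends to one, and Eq. 6 follows. A monomial with exponent vector $a$ now has the value

$$(1+o(1))\,t^{a\cdot g}\,\theta^{a\cdot h}. \tag{8}$$

Thus each condition in the table implies the corresponding statement. Finally, $\varepsilon\to0$ because $g_*>0$. ∎

*Proof of Theorem 3.1.* Every pass but the last enlarges some $W_j$, so the procedure stops. If it rejects, $K$ is inconsistent by Lemma 3.3.

Otherwise consider its last pass. By Steps 2(b) and 2(c), every statement of $\Lambda$ meets its condition in the table. This gives the conditions for $K$, the inequality $g_*>0$, and (C1). Since Steps 2(d) and 2(e) change nothing and do not reject, (C2) and (C3) hold and each $W_j$ lies in $\Omega$. The output is thus a profile satisfying $K$. By Lemma 3.4, the existence of any such profile makes $K$ consistent. ∎

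**Theorem 3.5** *For Horn bases, consistency and entailment of statements can be decided in polynomial time. Given a consistent Horn base $K$ and a monomial $M$, one can also compute in polynomial time a value $d\in\mathbb Q\cup\{-\infty\}$ such that, for every real $q$, $K$ entails $M=O(\varepsilon^q)$ iff $q\le d$.*

*Proof.* With $v$ atoms there are at most $(m+1)v+1$ passes. Each solves two linear programs of polynomial size and computes $m+1$ Horn closures. This decides consistency.

A statement and its opposite cannot both hold. If a statement fails in a model, its opposite holds along a subsequence, and that subsequence is again a model. So $K$ entails a statement iff adding its opposite makes $K$ inconsistent.

For the last assertion, add the events of $M$ to the list and run the procedure. The base remains consistent, because the model of Lemma 3.4 is positive on all of $\Omega$. Let $(W,g,h)$ be the output, $G$ the final cone, and $b$ the exponent vector of $M$. One more linear program computes

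$$d=\inf\{b\cdot g':\ g'\in G,\ g'_*=1\}. \tag{9}$$

Suppose $q\le d$. Then $b\cdot g'-qg'_*\ge0$ at all points of $G$ with $g'_*>0$. These points are dense in $G$, so the inequality holds throughout $G$. By Lemma 3.2, $M/\varepsilon^q$ is a product of nonnegative powers of monomials of $\Lambda$. These are bounded in every model, as the proof of Lemma 3.3 showed.

Suppose $q>d$. Choose an integer point $g'\in G$ with $b\cdot g'<qg'_*$. For a large integer $N$, the point $g''=g+Ng'$ satisfies the same inequality. Exactly the same exponent vectors of $\Lambda$ vanish at $g''$ as at $g$, so $(W,g'',h)$ is also a profile satisfying $K$. In its model, $M/\varepsilon^q\to\infty$ by Eq. 8. ∎

Graded positive rules can be included when the query is ungraded.

**Corollary 3.6** *Over a Horn background, let the premises be independencies and plain or graded Horn rules. Then consistency, and entailment of plain Horn rules and of independencies, can be decided in polynomial time.*

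*Proof.* Replace each graded rule by its plain version. Every model of the original premises is a model of the new ones. Conversely, take a model of the new premises. Let $p_n$ be the largest value of $P_n(\neg\psi|\varphi)$ over the rules, and let $N$ exceed every strength $\delta$. Resetting $\varepsilon_n$ to $\max(1/n,\,p_n^{1/N})$ gives a model of the original premises with the same distributions. The queries do not mention $\varepsilon$, so Theorem 3.5 applies. ∎

Two examples illustrate what is gained. Suppose that birds fly, birds have wings, penguins are birds, and penguins do not fly:

$$b\to f,\qquad b\to w,\qquad p\to b,\qquad p\to\neg f.$$

With equal strengths, system-$Z^+$ does not conclude that penguins have wings. Once we add $I(w;p|b)$, the linear programs force both $P(wpb)/P(pb)$ and $P(pb)/P(p)$ to tend to one. Step 2(d) then passes $w$ to the event $pb$, and from there to $p$.

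Next, let $c$ and $c'$ be exclusive hypotheses, "closed" and "open," with $P(c')=O(P(c))$. Let each report $o_i$ satisfy $P(o_i|c')/P(o_i|c)=O(\varepsilon^{L_i})$ and be independent of the event $o_1\cdots o_{i-1}$ given either hypothesis. Then

$$P(c'|o_1\cdots o_r)\le\frac{P(c'o_1\cdots o_r)}{P(c\,o_1\cdots o_r)}=O(\varepsilon^{L_1+\cdots+L_r}).$$

The strengths add. Theorem 3.5 finds the best such exponent even when the reports interact with other plain rules and independencies.

## 4 Soft Evidence, Dummy Rules, and the Limits of Tractability

### 4.1 Dummy Rules: Compiling Independence Into System-$Z^+$

Entailment in all models is cautious. System-$Z^+$ draws bolder conclusions by adopting one ranking, and it answers each query with a logarithmic number of satisfiability tests [9, Lemma 3.2]. Eq. 5 has the form of such a ranking, so a profile can be compiled into rules.

**Theorem 4.1** *Let the background be Horn.*

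*(a) From a consistent Horn base $K$ one can compute, in polynomial time, a set $D$ of graded Horn rules and a positive integer $u$ such that some model of $K$ satisfies $P_n(\omega)=\Theta(\varepsilon_n^{\kappa_D^+(\omega)/u})$ for every $\omega\in\Omega$.*

*(b) Let $\Delta$ be a set of graded Horn rules. Let $E$ be a list of homogeneous linear equations with integer coefficients among ranks of events, for example the independence equations*

$$\kappa(ABC)+\kappa(C)=\kappa(AC)+\kappa(BC).$$

*One can decide in polynomial time whether some ranking admissible for $\Delta$ satisfies $E$. If so, one can compute in polynomial time a set $D$ of graded Horn rules such that $\kappa^+_{\Delta\cup D}$ satisfies $E$.*

*Proof.* Given a profile and an integer $N\ge1$, let $D_N$ consist of the rules

$$\top\xrightarrow{Ng_j-1}\neg S_j\quad(g_j>0),\qquad\qquad S_j\xrightarrow{N-1}x\quad(x\in W_j). \tag{10}$$

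By Eq. 5 and Lemma 3.4, $N\kappa$ is admissible for $D_N$. Any admissible $\kappa'$ has $\kappa'(S_j)\ge Ng_j$, and $\kappa'(S_j\wedge\neg x)\ge Ng_j+N$ for $x\in W_j$. Hence $\kappa'\ge N\kappa$ pointwise, and $\kappa^+_{D_N}=N\kappa$. Part (a) follows from Lemma 3.4 with $N=1$ and $u=g_*$.

For (b), let $K$ contain the plain versions of the rules of $\Delta$. For each equation $\sum_j a_j\kappa(S_j)=0$, add the statements $M=O(1)$ and $1/M=O(1)$, where $M=\prod_jP(S_j)^{a_j}$. If an admissible ranking $\kappa'$ satisfies $E$, the distributions proportional to $\varepsilon^{\kappa'(\omega)}$ give a model of $K$.

Conversely, suppose $K$ is consistent, and compute a profile. By Eq. 6, its ranking $\kappa$ satisfies $E$, and $\kappa(\varphi\wedge\neg\psi)\ge\kappa(\varphi)+1$ for every rule of $\Delta$. Let $N$ exceed every strength in $\Delta$. Then $N\kappa$ satisfies $E$ and is admissible for $\Delta$. Since it is the least ranking admissible for $D_N$, it equals $\kappa^+_{\Delta\cup D_N}$. ∎

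This solves the dummy-rule problem of [9] for listed equations among events. The rules need not preserve the conditional rank of every formula, as the conditionalization operators of [9] do.

The compilation also involves a choice. The rule $\top\to\neg(ab)$ and the equation $\kappa(ab)=\kappa(a)+\kappa(b)$ allow $\kappa(a)=0$ and allow $\kappa(b)=0$, but not both. In general, then, there is no least solution to select.

### 4.2 Complexity Analysis: Three Extensions

System-$Z^+$ is tractable in every language with a tractable satisfiability problem. Once independence is added, Horn form becomes essential.

**Theorem 4.2** *Let $\Gamma$ be a finite set of Boolean relations, and allow the background to be any conjunction of constraints from $\Gamma$. If every relation in $\Gamma$ is closed under intersection, consistency is decidable in polynomial time. Otherwise it is NP-hard, even when the premises are plain negative rules and unconditional independencies.*

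*Proof.* A relation closed under intersection is definable by Horn clauses, so the first assertion follows from Theorem 3.5.

Otherwise some $R\in\Gamma$ contains tuples $U,V$, viewed as sets of atoms, with $S=U\cap V\notin R$. Shrink $U$ and $V$ until each is minimal among the members of $R$ containing $S$. Their intersection is still $S$. Consider the rules

$$S\to\neg z\quad(z\notin U\cup V),\qquad\qquad S\to\neg(xy)\quad(x\in U\setminus S,\ y\in V\setminus S),$$

over the atoms of $R$, omitting any rule whose violation $R$ already excludes. The only members of $R$ that contain $S$ and violate none of these rules are $U$ and $V$. Every model therefore has

$$P_n(U|S)+P_n(V|S)\ge1-o(1). \tag{11}$$

Take a 3-CNF formula with three distinct variables in each clause. For each variable $i$, make a disjoint copy of $R$ and these rules. The event $U_i$ stands for "true" and $V_i$ for "false." For a clause on variables $i,j,k$, let $F_i,F_j,F_k$ be the events that falsify its literals. Add

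$$S_iS_jS_k\to\neg(F_iF_jF_k),$$

$$I(S_i;S_j),\qquad I(S_iS_j;S_k),\qquad I(F_i;F_j),\qquad I(F_iF_j;F_k).$$

In any model, $P_n(F_i|S_i)P_n(F_j|S_j)P_n(F_k|S_k)\to0$. For large $n$, Eq. 11 lets us choose for each variable a truth value whose event has conditional probability at least $1/3$. Once all the clause products are below $1/27$, this assignment falsifies no clause.

Conversely, given a satisfying assignment, make the copies independent. In each copy give probability $\varepsilon$ to every tuple other than the assigned one, which receives the remainder. All premises then hold. ∎

The hard cases include the clause $x\vee y$, and the constraint that makes one atom the negation of another.

Exact independence implies approximate independence, so our conclusions are sound for it. Completeness for exact independence is out of reach.

**Theorem 4.3** *If independencies must hold exactly in every $P_n$, consistency is NP-hard for a Horn background, two plain Horn rules, and unconditional independencies between atoms.*

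*Proof.* Given a 3-CNF formula on $r$ variables, take atoms $w,d$ and, for each variable, atoms $x_i$ ("true") and $x_i'$ ("false"). The background contains $w\supset x_i$ and $w\supset x_i'$. For each clause it contains $F_iF_jF_k\supset w$, where the $F$'s are the atoms falsifying its literals. The rules are $\top\to w$ and $d\to\neg w$, and each $x_i$ is exactly independent of $x_i'$.

In a model, $p_n=P_n(\neg w)$ is eventually positive and tends to zero. Exact independence gives

$$P_n(\neg x_i\wedge\neg x_i')=P_n(\neg x_i)P_n(\neg x_i')\le p_n^2.$$

When $rp_n^2<p_n$, some world without $w$ contains $x_i$ or $x_i'$ for every $i$. Choosing one such atom for each $i$ gives a satisfying assignment.

Conversely, given a satisfying assignment, use three worlds. The world consisting of $d$ and the assigned atoms gets probability $\varepsilon$. The world containing all atoms gets $\varepsilon^2$. The world containing all atoms except $d$ gets the remainder. Both rules hold. Each assigned atom has probability one, so the independencies hold exactly. ∎

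Finally, the restriction on queries in Corollary 3.6 is needed.

**Theorem 4.4** *Over a Horn background, it is coNP-hard to decide whether graded Horn rules and independencies entail a graded negative rule.*

*Proof.* Take a 3-CNF formula on $r$ variables, with three distinct variables in each clause. For each variable introduce atoms $a_i$ ("true"), $b_i$ ("false"), $x_i$ and $y_i$, with

$$a_ib_ix_iy_i\supset\bot,\qquad a_i\xrightarrow{0}x_i,\qquad b_i\xrightarrow{0}y_i.$$

For each clause with falsifying atoms $F_i,F_j,F_k$, add $\top\xrightarrow{0}\neg(F_iF_jF_k)$, $I(F_i;F_j)$ and $I(F_iF_j;F_k)$. Put $C_i=a_ib_i$ and add $I(C_1\cdots C_{i-1};C_i)$ for each $i$. The query is $\top\xrightarrow{r}\neg(C_1\cdots C_r)$.

Let $\mu_i=\max(P(a_i),P(b_i))$. In any model,

$$P(C_i)\le P(a_i\wedge\neg x_i)+P(b_i\wedge\neg y_i)=O(\varepsilon\mu_i).$$

If the formula is unsatisfiable, then for each $n$ the assignment that picks the likelier atoms falsifies some clause. Hence $\prod_i\mu_i=O(\varepsilon)$ and $P(C_1\cdots C_r)=O(\varepsilon^{r+1})$. The query is entailed.

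If there is a satisfying assignment, make the groups of four atoms independent. For a true variable, give $\{a_i,x_i\}$ probability $1-\varepsilon$ and $\{a_i,b_i,y_i\}$ probability $\varepsilon$. For a false variable use $\{b_i,y_i\}$ and $\{a_i,b_i,x_i\}$ instead. This is a model with $P(C_1\cdots C_r)=\varepsilon^r$, so the query fails. ∎

### 4.3 Stratified Rankings: The Full Markov Condition

Stratified rankings [10] read the independencies off the rules themselves. Each rule has a conjunction of literals as its antecedent and a literal as its head. Draw an arc from every antecedent atom to the head atom. The rule set is a *network* if this graph is acyclic.

A ranking of all truth assignments is *stratified* if it is admissible and factors along the graph:

$$\kappa(\omega)=\sum_v\kappa_v(\omega_v\mid\omega_{\mathrm{pa}(v)}). \tag{12}$$

Here $\kappa_v$ is a table of nonnegative integers with one row for each assignment to the parents of $v$, and every row contains a zero. By the chain rule, Eq. 12 is equivalent to the Markov condition, and the table entries are the conditional ranks.

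Plain rules have strength $0$ in Eq. 3, so they require the head to hold in all lowest-ranked worlds of the antecedent. A network *c-entails* a plain rule if the rule holds in all its stratified rankings.

**Theorem 4.5** *Deciding whether a network has a stratified ranking is NEXP-complete, and c-entailment of a plain rule is coNEXP-complete. Hardness holds for networks of plain Horn rules. For c-entailment it holds even when the network is known to have a stratified ranking.*

*Proof.* For membership, guess a zero in each row and a verifying world for each rule. Require every world violating that rule to rank at least $\delta+1$ higher. To refute a query, also guess a world violating it, and require that world to have least rank among the models of the antecedent. These requirements form a linear program of exponential size in the table entries. A rational solution can be scaled to an integer one.

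For hardness we use dependency quantified Boolean formulas, whose truth problem is NEXP-complete [15]. An instance has variables $x_1,\dots,x_r$ and $y_1,\dots,y_s$, a set $X_j\subseteq\{x_1,\dots,x_r\}$ for each $y_j$, and a CNF formula. It is true if there are Boolean functions $Y_j$ of the variables in $X_j$ such that setting $y_j=Y_j$ satisfies the formula for every assignment to the $x_i$.

We may assume that a true instance has a solution in which every $Y_j$ is $0$ whenever at most one $x_i$ is true. To arrange this, add two new universal variables to every $X_j$, add their negations to every clause, and conjoin both variables to every $Y_j$. We may also assume that $x_r$ occurs in no clause and in no $X_j$.

*The network.* Its atoms are the variables $v\in\{x_i,y_j\}$, an atom $\bar v$ for each of these, an atom $\hat x_i$ for each $i$, an atom $q$, and atoms $e_c$ and $z_{ci}$ for each clause $c$ and each $i$. Let $F_c$ be the event containing $\bar v$ for each positive literal $v$ of $c$, and $v$ for each negative literal $\neg v$. The rules are:

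1. $x_i\to\neg y_j$, for $x_i\in X_j$;
2. $\top\to\bar v$, $\ v\to\neg\bar v$, $\ \top\to\hat x_i$, and $x_i\to\neg\hat x_i$;
3. $qF_c\to e_c$ and $x_1\cdots x_r\to e_c$;
4. $e_c\to z_{ci}$ and $e_c\hat x_i\to\neg z_{ci}$.

The graph is acyclic, and the parents of $y_j$ are exactly $X_j$. We claim that a stratified ranking always exists, and that one with $\kappa(q)=0$ exists iff the instance is true.

*Constructing rankings.* Let each $x_i$ cost $1$ when true and $0$ when false. Give every other atom an intended value, which costs $0$, and charge $r+1$ for a departure from it. The intended values are

$$y_j=Y_j,\qquad \bar v=\neg v,\qquad \hat x_i=\neg x_i,\qquad e_c=qF_c\vee x_1\cdots x_r,\qquad z_{ci}=\neg\hat x_i.$$

For any instance we may intend $q$ to be false and take all $Y_j=0$. For a true instance we may instead intend $q$ to be true and use a solution of the form assumed above. In either case, $qF_c$ is false in every world without departures.

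For the rules $v\to\neg\bar v$, $x_i\to\neg\hat x_i$, $e_c\hat x_i\to\neg z_{ci}$ and those of group 3, the antecedent forces the intended value to agree with the head. In a violating world, reset the head atom and then its descendants to their intended values. This preserves the antecedent and lowers the rank, so these rules hold.

The remaining antecedents are $\top$, $x_i$ and $e_c$. Each has a unique lowest-ranked world, and that world has no departures. Its true universal variables are, respectively, none, $x_i$ alone, and all of them. In each case the head holds. The ranking is therefore stratified.

*Extracting a solution.* Let $\kappa$ be stratified with $\kappa(q)=0$. The two rules for $\bar v$ imply $\kappa(v)>0$, since otherwise a world of rank zero would satisfy both $\bar v$ and $\neg\bar v$. Hence $\kappa(\neg v)=0$, and the same two rules force the only zero in each row of the table of $\bar v$ to be at $\bar v=\neg v$. The same holds for $\hat x_i$.

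Define $Y_j$ by choosing a zero in each row of the table of $y_j$. Suppose that some assignment to the $x_i$, together with these functions, falsifies a clause $c$. We may take $x_r$ to be false. Extend the assignment by $q$, by $y_j=Y_j$, and by zero-cost values for all other atoms. The resulting world satisfies $qF_c$ and has rank less than $\sum_i\kappa(x_i)$. By group 3,

$$\kappa(e_c)\le\kappa(qF_c)<\sum_i\kappa(x_i).$$

A lowest-ranked $e_c$-world must therefore make some $x_i$ false. In that world, set $\hat x_i$ true and give its children, which have no children of their own, zero-cost values. The rank does not increase. We obtain a world that is lowest-ranked both for $e_c$ and for $e_c\hat x_i$. Group 4 requires it to satisfy $z_{ci}$ and $\neg z_{ci}$, a contradiction. This proves the claim.

Consequently, the network c-entails $\top\to\neg q$ iff the instance is false. After adding $\top\to q$, it has a stratified ranking iff the instance is true. ∎

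By the time hierarchy theorem, neither problem has a polynomial-time algorithm.

### 4.4 Relation to Earlier Work

The limiting semantics is that of Adams [1]. Without independence, polynomial algorithms for Horn rules appear in [14, 9], and Eiter and Lukasiewicz [7] extended them to larger classes of formulas. The transfers of belief in Step 2(d) are probabilistic counterparts of cut and rational monotony [14].

Benferhat, Dubois and Prade [2] express independence for default reasoning as the preservation of a belief under new information. That reading restores inheritance, but does not express the products on which the pooling of evidence depends. Numerical logics do express them [5, 11], at the price of intractability. Numerical satisfiability with a prescribed causal graph is studied in [3].

Two techniques used here come from other areas. Testing for forced equalities by linear programming and propagating their consequences is the method of Jonsson and Bäckström [12] and Koubarakis [13] for Horn disjunctions of linear constraints. The observation that closure under coordinatewise products yields convexity on a logarithmic scale is used by Blekherman, Raymond, Singh and Thomas [4] for graph densities. What connects these ideas to default reasoning is Theorem 3.1, which shows that conditions (C1)–(C3) capture every obstruction to probabilistic consistency.

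## 5 Conclusions

Plain Horn rules, graded negative rules, likelihood reports and listed approximate independencies among conjunctions of atoms form a probabilistic logic with a complete polynomial-time decision procedure. Evidence accumulates in this logic, and every consistent base has a model whose ranking can be compiled into system-$Z^+$. To our knowledge, it is the first default logic with multiplicative independence constraints to have such a guarantee for every topology.

The hardness results explain the restrictions. Tractability is lost with any non-Horn background relation, with exact independence, and with graded queries over graded positive rules. The full Markov condition raises the complexity to nondeterministic exponential time. It remains open which succinctly described families of independencies, between explicit lists and that condition, can still be handled in polynomial time.

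## References

[1] E. W. Adams. *The Logic of Conditionals*. Reidel, Dordrecht, 1975.

[2] S. Benferhat, D. Dubois, and H. Prade. Expressing independence in a possibilistic framework and its application to default reasoning. In *Proceedings of ECAI*, 1994.

[3] M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. Probabilistic and causal satisfiability: Constraining the model. In *Proceedings of ICALP*, 2025.

[4] G. Blekherman, A. Raymond, M. Singh, and R. R. Thomas. Tropicalization of graph profiles. *Transactions of the American Mathematical Society*, 375, 2022.

[5] F. G. Cozman, C. P. de Campos, and J. C. Ferreira da Rocha. Probabilistic logic with independence. *International Journal of Approximate Reasoning*, 49, 2008.

[6] W. Dowling and J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3), 1984.

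[7] T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artificial Intelligence*, 124, 2000.

[8] M. Goldszmidt, P. Morris, and J. Pearl. A maximum entropy approach to nonmonotonic reasoning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 1993.

[9] M. Goldszmidt and J. Pearl. Reasoning with qualitative probabilities can be tractable. In *Proceedings of the 8th Conference on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5406.

[10] M. Goldszmidt and J. Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence*, 84, 1996.

[11] D. Ibeling, T. Icard, K. Mierzewski, and M. Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. *Annals of Pure and Applied Logic*, 175, 2024.

[12] P. Jonsson and C. Bäckström. A unifying approach to temporal constraint reasoning. *Artificial Intelligence*, 102, 1998.

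[13] M. Koubarakis. Tractable disjunctions of linear constraints: Basic results and applications to temporal reasoning. *Theoretical Computer Science*, 266, 2001.

[14] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence*, 55, 1992.

[15] G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41, 2001.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In W. L. Harper and B. Skyrms, editors, *Causation in Decision, Belief Change, and Statistics*. Kluwer, Dordrecht, 1988.
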